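# Entropic Multi-Marginal Optimal Transport in Polynomial Time Beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic multi-marginal optimal transport couples $k$ distributions, each on $n$ points, at the least regularized cost. Sinkhorn's algorithm needs $n^k$ operations per iteration, and existing polynomial-time methods need structure such as bounded treewidth. This paper determines when the regularization $\eta$ alone makes pairwise costs tractable. For costs in $[0,1]$ on a graph of maximum degree $\Delta$, we give a randomized algorithm that is polynomial in both $k$ and $n$ whenever $\eta>1/\ln\frac{\Delta}{\Delta-2}$. None exists below this value unless NP = RP. On the complete graph, with costs scaled by $1/k$, every fixed $\eta$ is tractable. We also compute free-support entropic Wasserstein barycenters in polynomial time in any dimension. The exponent is linear in $1/\eta$, which is optimal up to logarithmic factors under the exponential time hypothesis.

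## 1 Introduction

Multi-marginal optimal transport asks for the cheapest joint distribution with $k$ prescribed marginals. Its entropically regularized form is used to average distributions [18], to do inference from aggregate data [13], and to restore dependence to mean-field posteriors [28]. The main obstacle is size. If each marginal has $n$ atoms, the joint distribution has $n^k$ entries, and the multi-marginal Sinkhorn algorithm visits all of them in every iteration [19].

Polynomial-time algorithms are known for a few kinds of cost: graphical costs of bounded treewidth [13, 4], low-rank plus sparse costs and set-optimization costs [4], and the barycenter cost in fixed dimension [2]. Wu and Blei [28], whose variational method solves an entropic transport problem in its inner loop, accordingly obtain polynomial time only for bounded treewidth or low-rank plus sparse structure.

In the other direction, Altschuler and Boix-Adserà show that general pairwise costs [1] and high-dimensional barycenters [3] are NP-hard. Their reductions apply to the entropic problem when the regularization vanishes as the instance grows. This leaves open the complexity at a fixed regularization, on a general graph or in high dimension.

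This paper answers that question in three settings. All of the algorithms approximate the optimal value and sample from the optimal coupling.

- For pairwise costs in $[0,1]$ on graphs of maximum degree $\Delta\ge3$, the problem is solvable in randomized polynomial time above $\eta_\Delta=1/\ln\frac{\Delta}{\Delta-2}$ and is hard below it (Corollary 14 and Theorem 17). The threshold does not depend on $n$.
- For bounded pairwise costs on the complete graph, scaled so that cost and entropy are both of order $k$, the problem is solvable in randomized polynomial time for every fixed $\eta$ (Corollary 14).
- For the barycenter cost on a ball of radius $r$ in $\mathbb R^d$, the time is $k^{O(r^2/\eta)}\mathrm{poly}(k,n,d,1/\epsilon)$. This yields a polynomial-time algorithm for free-support entropic barycenters, and the exponent is nearly optimal (Corollary 15 and Theorem 18).

The optimal coupling is a Gibbs distribution whose interactions are known and whose univariate terms are unknown. We therefore need samplers that work for all univariate terms and are polynomial in the number of states. For binary variables such samplers are known [27, 29, 17]. For general state spaces, the dependency bound of Liu and Domke [20] supplies one under a spectral-norm condition. Section 4 extends this to the exact threshold, and Section 5 handles dense interactions, for which Gibbs sampling can mix exponentially slowly.

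## 2 Notation

Let $k\ge2$, and let $\mu_1,\dots,\mu_k$ be positive distributions on sets of at most $n$ elements. Write $\mu$ for their product. For a cost $C$ and $\eta>0$, the problem is

$$\mathrm{OT}_\eta=\min_P\ \mathbb E_PC+\eta\,\mathrm{KL}(P\|\mu),\tag{1}$$

where $P$ ranges over couplings of the $\mu_i$. The minimizer is $P^*$. We write $q_i$ for the $i$-th marginal of $q$, $|\cdot|$ for the Euclidean norm, and $\operatorname{osc}f=\max f-\min f$.

A term of $C$ that depends on a single coordinate has the same mean under all couplings, so it can be dropped. We consider costs for which $H=-C/\eta$ then has the form

$$H(x)=U(x)+G(S(x)),\qquad U(x)=\sum_{\{i,j\}\in\mathcal E}\theta^{ij}(x_i,x_j),\qquad S(x)=\sum_iv_i(x_i).\tag{2}$$

Here $\theta^{ji}$ is the transpose of $\theta^{ij}$. The vectors $v_i(a)\in\mathbb R^d$ satisfy $|v_i(a)|^2\le\beta/k$. The gradient of $G$ is 1-Lipschitz, with $\nabla G(0)=0$, and $G$ need not be convex or concave. If $G=0$ we take $\beta=0$. Set

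$$B=1+6\beta+\max_i\sum_j\operatorname{osc}\theta^{ij}.$$

Since $|S|\le\sqrt{k\beta}$, changing one coordinate changes $H$ by at most $B$. A *pairwise model* is a distribution $\nu\propto e^U\omega$, where $\omega$ is any positive product distribution.

**Definition 1.** An algorithm *solves (1) to accuracy* $\epsilon\in(0,\frac12)$ if it returns a number that is within $\eta\epsilon$ of $\mathrm{OT}_\eta$ with probability at least $1-\epsilon$, and a random configuration whose law is within total variation distance $\epsilon$ of $P^*$.

Running times count arithmetic operations, including $\exp$, $\ln$, and evaluations of $G$ and $\nabla G$. Sampling error always means total variation distance.

## 3 Background Theory on Mixing and Sampling

This section collects the standard tools that are used later.

**Definition 2.** For an edge $\{i,j\}$, let $\delta_{ij}=\max_{a,a'}\operatorname{osc}\big(\theta^{ij}(a,\cdot)-\theta^{ij}(a',\cdot)\big)$. The *dependency bound* is the symmetric matrix $R$ with $R_{ij}=\tanh(\delta_{ij}/4)$ on edges and zero elsewhere.

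The definition is explained by the following fact, which appears in [20].

**Lemma 3.** If $p,q$ are positive distributions with $\operatorname{osc}\ln(p/q)\le\delta$, then $\|p-q\|_{TV}\le\tanh(\delta/4)$.

*Proof.* Assume $\delta>0$. The ratio $p/q$ has mean one under $q$ and lies in some interval $[a,ae^\delta]$. By convexity,

$$\mathbb E_q(p/q-1)_+\le\frac{(1-a)(e^\delta-1/a)}{e^\delta-1}\le\frac{(e^{\delta/2}-1)^2}{e^\delta-1}=\tanh(\delta/4).\qquad\square$$

Thus $R$ bounds the Dobrushin influences in a pairwise model, whatever $\omega$ is. This gives a first sampler.

**Theorem 4** [14, 9, 20]. If $\|R\|_2<1$, single-site Gibbs sampling with random updates samples any pairwise model with error $\zeta$ in $\lceil k\ln(k/\zeta)/(1-\|R\|_2)\rceil$ steps.

Our other samplers use importance resampling, analyzed by truncation as in [6].

**Lemma 5.** Let $P,Q$ be positive distributions, let $w=P/Q$, and suppose $P(w>K)\le\zeta$. Draw $N$ independent points from $Q$ and return one with probability proportional to $w$. This samples $P$ with error at most $\sqrt{K/N}+2\zeta$, and it needs $w$ only up to a constant factor.

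*Proof.* Let $\bar w$ be the average weight and let $0\le f\le1$. The quantity $\sum_jw_jf_j/\sum_jw_j$ differs by at most $|\bar w-1|$ from $\frac1N\sum_jw_jf_j$, whose mean is $\mathbb E_Pf$. Under $Q$, the variable $w\mathbf 1\{w\le K\}$ has variance at most $K$, and the remainder of $w$ has mean at most $\zeta$. Hence $\mathbb E|\bar w-1|\le\sqrt{K/N}+2\zeta$. $\square$

**Lemma 6.** Suppose the distribution proportional to $e^{sV}\omega$ can be sampled with error $\zeta$ for every $s\in[0,1]$. Then $N$ samples give an estimate of $\ln\mathbb E_\omega e^V$ with mean absolute error at most $(N^{-1/2}+\zeta)\operatorname{osc}V$.

*Proof.* The derivative of $\ln\mathbb E_\omega e^{sV}$ is the mean of $V$ at parameter $s$. Average $V$ over $N$ samples, each drawn at an independent uniform $s$. $\square$

**Lemma 7** [30]. On a closed convex set of diameter at most $D$, run $N$ projected gradient steps of size $D/(\Gamma\sqrt N)$ along any vectors $g^t$ with $|g^t|\le\Gamma$. The iterates satisfy $\frac1N\sum_t\langle g^t,\phi^t-\phi\rangle\le D\Gamma/\sqrt N$ for every $\phi$ in the set.

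## 4 Dependency Along Self-Avoiding Walks

On a $\Delta$-regular graph with $R_{ij}=\rho$ on edges, Theorem 4 needs $\Delta\rho<1$. To reach $(\Delta-1)\rho<1$, we count only walks that never revisit a vertex.

**Definition 8.** Let $W_{ij}$ be the sum of $\prod_eR_e$ over all self-avoiding paths from $i$ to $j$, with $W_{ii}=1$. Let $\kappa$ be a given integer with $\kappa\ge\|W\|_2$.

If $U=0$, we may take $\kappa=1$. If $\|R\|_2<1$, then $\|W\|_2\le1/(1-\|R\|_2)$. If the maximum degree is $\Delta$ and $R_{ij}\le\rho<1/(\Delta-1)$, bounding the row sums gives

$$\|W\|_2\le\frac{1+\rho}{1-(\Delta-1)\rho}.\tag{3}$$

**Theorem 9.** Every pairwise model $\nu$ has the following properties.

1. For all functions $f_i$, $\ \mathrm{Var}_\nu\big(\sum_if_i(x_i)\big)\le\kappa\sum_i\mathrm{Var}_\nu f_i(x_i)$.
2. For all distributions $q$, $\ \sum_i\mathrm{KL}(q_i\|\nu_i)\le\kappa\,\mathrm{KL}(q\|\nu)$.
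3. It can be sampled with error $\zeta$ in time $(kn)^{O(\kappa)}\ln(kB/\zeta)$.

The proof is in Appendix A.1. Part 1 rests on a version, for arbitrary state spaces and univariate terms, of Fisher's bound for the Ising model [10]. We prove it by the one-neighbor-at-a-time recursion of [12, 27]. The passage to Parts 2 and 3 follows the theory of entropic independence [5, 7].

Conditioning on some coordinates gives a pairwise model on an induced subgraph. Neither this nor multiplying $U$ by $s\in[0,1]$ increases an entry of $W$, so the same $\kappa$ remains valid.

## 5 Sampling with Dense Interactions

This section samples $P\propto e^H\omega$ for an arbitrary product distribution $\omega$. The coordinates are drawn in a random order $\pi$, and those already drawn are used to estimate the interaction with the rest. Mathieu and Schudy [22] use a greedy procedure of this kind for dense Max-Cut. We show that a randomized version is within a polynomial factor of $P$, so that Lemma 5 can remove the remaining error. Throughout, $A_t=\{\pi_1,\dots,\pi_t\}$.

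### 5.1 Smooth Interactions

Let $\nu\propto e^U\omega$, so that $P\propto e^{G(S)}\nu$. The tilt $\nu^h\propto e^{\langle h,S\rangle}\nu$ is again a pairwise model. The next lemma turns any guess $z$ for $S$ into a good tilt. Its treatment of the concave part of $G$ follows the treatment of negative eigenvalues in [17].

**Lemma 10.** Given $z\in\mathbb R^d$, let $h$ minimize

$$\ln\mathbb E_\nu e^{\langle h,S\rangle}+\tfrac12|h-z-\nabla G(z)|^2.\tag{4}$$

Then $\ln\big(P(x)/\nu^h(x)\big)\le|S(x)-z|^2+\kappa\beta/2$ for all $x$. The same holds if $P$ and $\nu$ are both conditioned on the values of some coordinates.

*Proof.* Let $u=\mathbb E_{\nu^h}S$. Optimality gives $h+u=z+\nabla G(z)$, which is the gradient at $z$ of $G(s)+\frac12|s|^2$. This function exceeds its tangent at $z$ by an amount $b(s)\in[0,|s-z|^2]$. So $G(s)-\langle h,s\rangle$ equals $b(s)-\frac12|s-u|^2$ plus a constant, and

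$$\frac{P(x)}{\nu^h(x)}=\frac{\exp\big(b(S(x))-\frac12|S(x)-u|^2\big)}{\mathbb E_{\nu^h}\exp\big(b(S)-\frac12|S-u|^2\big)}.$$

The numerator is at most $e^{|S(x)-z|^2}$. Theorem 9(1), applied to each component of $S$, gives $\mathbb E_{\nu^h}|S-u|^2\le\kappa\beta$. By Jensen's inequality, the denominator is at least $e^{-\kappa\beta/2}$. The argument is unchanged by conditioning. $\square$

Assume $k\ge2\kappa$, since otherwise all configurations can be enumerated.

**Algorithm 1 (Sequential proposal $Q_\pi$).** Set $T=\lfloor k/(2\kappa)\rfloor$. For $t=0,\dots,T$:

1. Set $z_t=\frac kt\sum_{i\in A_t}v_i(x_i)$, with $z_0=0$.
2. Let $p^t$ be the tilt of $\nu(\cdot\mid x_{A_t})$ that Lemma 10 assigns to $z_t$.
3. If $t<T$, draw $x_{\pi_{t+1}}$ from its marginal under $p^t$. If $t=T$, draw all remaining coordinates from $p^T$.

**Theorem 11.** Let $\tilde Q(x)=\exp\mathbb E_\pi\ln Q_\pi(x)$, where $\pi$ is uniform. Then

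$$\sum_xP(x)^2/\tilde Q(x)\le(e^9k^2)^{\kappa\beta}.\tag{5}$$

Moreover, $P$ can be sampled with error $\zeta$ in time $(kn)^{O(\kappa)}k^{O(\kappa\beta)}\mathrm{poly}(d,B,1/\zeta)$.

The proof is in Appendix A.2. The bound (5) involves neither $n$, $d$ nor $\omega$.

### 5.2 Bounded Interactions

Now suppose $G=0$ and $|\theta^{ij}|\le\gamma/k$ for all pairs, where $\gamma\ge1$. Nothing else is assumed about the matrices $\theta^{ij}$.

The proposal $Q_\pi$ is now as follows. For $t=0,\dots,k-1$, put $i=\pi_{t+1}$ and draw $x_i$ from $\hat p_t(a)\propto\omega_i(a)e^{\hat z_t(a)}$. For $t\le1$, take $\hat z_t=0$. For $t\ge2$, let $s$ be the power of two with $2s\le t<4s$, and take

$$\hat z_t(a)=\sum_{j\in A_s}\theta^{ij}(a,x_j)+\frac{k-s-1}{s}\sum_{j\in A_{2s}\setminus A_s}\theta^{ij}(a,x_j).$$

**Theorem 12.** Let $X\sim P$, let $\pi$ be uniform and independent of $X$, and let $\zeta\in(0,\frac12)$. With probability at least $1-2\zeta$,

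$$P(X)/Q_\pi(X)\le e^{4\gamma}\zeta^{-1}(k/\zeta)^{32\gamma^2}.$$

Consequently, $P$ can be sampled with error $\zeta$ in time $n(k/\zeta)^{O(\gamma^2)}$.

The proof is in Appendix A.3.

## 6 Solving the Transport Problem

### 6.1 General algorithm

For potentials $\phi=(\phi_1,\dots,\phi_k)$, define

$$P_\phi\propto e^{H+\sum_i\phi_i(x_i)}\mu,\qquad F(\phi)=\ln\mathbb E_\mu e^{H+\sum_i\phi_i(x_i)}-\sum_i\mathbb E_{\mu_i}\phi_i.$$

Every list of positive marginals is attained in this exponential family [26]. Let $\phi^*$ attain $\mu_1,\dots,\mu_k$. For any coupling $P$ and any $\phi$, the objective in (1) equals $\eta\,[\mathrm{KL}(P\|P_\phi)-F(\phi)]$. Therefore

$$P^*=P_{\phi^*},\qquad\mathrm{OT}_\eta=-\eta F(\phi^*),\qquad F(\phi)-F(\phi^*)=\mathrm{KL}(P^*\|P_\phi).\tag{6}$$

The $i$-th marginal constraint says that $e^{-\phi_i^*(a)}$ is proportional to $\mathbb E_\mu[e^{H+\sum_{j\ne i}\phi^*_j}\mid x_i=a]$. Hence $\operatorname{osc}\phi_i^*\le B$, and after adding constants all entries of $\phi^*$ lie in $[0,B]$.

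We minimize the convex function $F$ over this box using sampled gradients, as is done for maximum likelihood in [8]. A related reduction, to an oracle for partition functions, appears in [4].

**Algorithm 2 (Stochastic dual descent).** Set $N=\lceil128B^2k^2n/\epsilon^4\rceil$, $\zeta=\epsilon^2/(16kB)$ and $\phi^1=0$. For $t=1,\dots,N$:

1. Sample $x$ from $P_{\phi^t}$ with error $\zeta$.
2. Set $g_i^t(a)=\mathbf 1\{x_i=a\}-\mu_i(a)$.
3. Let $\phi^{t+1}$ be $\phi^t-B\sqrt{n/(2N)}\,g^t$, with each entry clipped to $[0,B]$.

Return the average $\bar\phi$ of $\phi^1,\dots,\phi^N$.

**Theorem 13.** Problem (1) can be solved to accuracy $\epsilon$ in time

- **(a)** $\mathrm{poly}\big(k,n,B,1/\epsilon,1/(1-\|R\|_2)\big)$, if $G=0$ and $\|R\|_2<1$;
- **(b)** $(kn)^{O(\kappa)}k^{O(\kappa\beta)}\mathrm{poly}(d,B,1/\epsilon)$, for every cost of the form (2);
- **(c)** $(k\gamma/\epsilon)^{O(\gamma^2)}\mathrm{poly}(n)$, if $G=0$ and $|\theta^{ij}|\le\gamma/k$ with $\gamma\ge1$.

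*Proof.* The potentials change only the product factor $\omega$, and each hypothesis is preserved when $H$ is multiplied by $s\in[0,1]$. So Theorems 4, 11 and 12, respectively, supply all samples needed below.

With an exact sample, $g^t$ has conditional mean $\nabla F(\phi^t)$. As a function of $x$, the quantity $\langle g^t,\phi^t-\phi^*\rangle$ has oscillation at most $2kB$, so sampling error changes its mean by at most $2kB\zeta$. The box has diameter at most $B\sqrt{kn}$, and $|g^t|^2\le2k$. Convexity and Lemma 7 give

$$\mathbb E\,[F(\bar\phi)-F(\phi^*)]\le Bk\sqrt{2n/N}+2kB\zeta\le\epsilon^2/4.$$

Lemma 6, with $V=H$ and $\omega_i\propto e^{\bar\phi_i}\mu_i$, estimates $F(\bar\phi)$ with mean absolute error at most $kB(N^{-1/2}+\zeta)\le\epsilon^2/4$. By (6) and Markov's inequality, $-\eta$ times this estimate is the required value.

Finally, sample $P_{\bar\phi}$ with error $\zeta$. By (6) and Pinsker's inequality, the law of this sample is within $\epsilon/\sqrt8+\zeta\le\epsilon$ of $P^*$. $\square$

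### 6.2 Pairwise costs

**Corollary 14.** Let each $c_{ij}$ take values in $[0,1]$. Problem (1) can be solved to accuracy $\epsilon$ in time $\mathrm{poly}(k,n,1/\epsilon)$ in each of the following cases.

1. $C=\sum_{\{i,j\}\in\mathcal E}c_{ij}(x_i,x_j)$, the graph has maximum degree at most $\Delta$, and $\Delta\ge3$ and $\eta>\eta_\Delta$ are fixed.
2. $C=\frac1k\sum_{i<j}c_{ij}(x_i,x_j)$, and $\eta>0$ is fixed.

*Proof.* In the first case $\delta_{ij}\le2/\eta$. The condition $(\Delta-1)\tanh\frac1{2\eta}<1$ is equivalent to $\eta>\eta_\Delta$, so (3) gives a constant $\kappa$, and Theorem 13(b) applies. In the second case, apply Theorem 13(c) with $\gamma=\max(1,1/\eta)$. $\square$

The coupling step in the variational method of [28] is problem (1), with $C$ the negative log-likelihood and $\eta$ equal to one plus their penalty weight. For discrete pairwise likelihoods, the corollary says how much penalty makes that step tractable.

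### 6.3 Barycenters

Suppose all atoms lie in the ball of radius $r$ about the origin of $\mathbb R^d$. With $\bar x=\frac1k\sum_ix_i$, the barycenter cost is

$$C(x)=\tfrac12\sum_i|x_i-\bar x|^2=\tfrac12\sum_i|x_i|^2-\tfrac1{2k}\Big|\sum_ix_i\Big|^2.\tag{7}$$

This has the form (2) with $U=0$, $G(s)=\frac12|s|^2$, $v_i(x_i)=x_i/\sqrt{k\eta}$ and $\beta=r^2/\eta$. Theorem 13(b) solves it in time $k^{O(r^2/\eta)}\mathrm{poly}(k,n,d,1/\epsilon)$.

The more common entropic barycenter of distributions $\alpha_1,\dots,\alpha_m$ minimizes

$$J(\rho)=\frac1m\sum_j\ \min_{Z\sim\rho,\ X\sim\alpha_j}\Big[\tfrac12\mathbb E|Z-X|^2+\eta\,I(Z;X)\Big]$$

over all distributions $\rho$ on $\mathbb R^d$. Here the inner minimum is over couplings, and $I$ is mutual information. Let $J^*=\inf_\rho J(\rho)$.

Existing free-support methods solve a non-convex problem in $\mathbb R^d$ at each step [21], or add a second regularizer and pay exponentially as it is removed [25]. To our knowledge, the following is the first guarantee that is polynomial in $m,n,d$ and $1/\epsilon$ together.

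**Corollary 15.** Let each $\alpha_j$ have at most $n$ atoms in the ball of radius $r$, let $r^2\ge\eta$, and let $\epsilon\in(0,\frac12)$. In time $(m/\epsilon)^{O(r^2/\eta)}\mathrm{poly}(n,d)$, with probability at least $2/3$, one can estimate $J^*$ to within $\epsilon r^2$ and find a finitely supported $\hat\rho$ with $J(\hat\rho)\le J^*+\epsilon r^2$.

The proof, in Appendix A.4, applies (7) to many copies of each $\alpha_j$.

## 7 Lower Bounds

The first lower bound uses the known hardness of the antiferromagnetic Ising model.

**Theorem 16** [24, 11]. Fix $\Delta\ge3$ and $0<b<(\Delta-2)/\Delta$. Unless NP = RP, there is no fully polynomial randomized approximation scheme for

$$Z=\sum_{x\in\{\pm1\}^k}b^{\#\{\{i,j\}\in\mathcal E\,:\,x_i=x_j\}}$$

on graphs of maximum degree $\Delta$.

**Theorem 17.** Fix $\Delta\ge3$ and $0<\eta<\eta_\Delta$. Unless NP = RP, the problem in Corollary 14(1) cannot be solved in time $\mathrm{poly}(k,1/\epsilon)$, even when $n=2$.

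*Proof.* Let each $\mu_i$ be uniform on $\{\pm1\}$, and let $c_{ij}=\mathbf 1\{x_i=x_j\}$. The cost is unchanged when all signs are flipped, so zero potentials already give uniform marginals. By (6), $\mathrm{OT}_\eta=-\eta\ln(2^{-k}Z)$ with $b=e^{-1/\eta}<(\Delta-2)/\Delta$. A solution of accuracy $\epsilon$ therefore gives $Z$ to within a factor $e^{\pm\epsilon}$. $\square$

These instances have $\|R\|_2\le\Delta\tanh\frac1{2\eta}$, which is arbitrarily close to one for large $\Delta$ and $\eta$ near $\eta_\Delta$. So the constant in the condition $\|R\|_2<1$ is also optimal.

For barycenters, the dependence on $\beta=r^2/\eta$ must be nearly exponential.

**Theorem 18.** Assume the randomized exponential time hypothesis. No algorithm solves (1) with cost (7) in time $2^{o(\beta/\ln\beta)}\mathrm{poly}(k,n,d,1/\epsilon)$. Likewise, none estimates $J^*$ to within $\epsilon r^2$ in time $2^{o(\beta/\ln\beta)}\mathrm{poly}(m,n,d,1/\epsilon)$.

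The proof is in Appendix A.5. On its instances, our algorithms take time $2^{O(\beta\ln\beta)}$.

## 8 Conclusions

Entropic regularization makes multi-marginal transport tractable well beyond bounded treewidth. On sparse graphs this happens above an explicit threshold and fails below it. For dense costs and barycenters it happens at every fixed regularization. We have not treated the critical value $\eta=\eta_\Delta$, and we have not shown that the exponent $\gamma^2$ in Theorem 13(c) is necessary. The polynomials have not been optimized, and the algorithms have not been tested empirically.

## Appendix

### A.1 Proof of Theorem 9

We first bound the effect of one coordinate on another.

**Lemma 19.** In every pairwise model, for all $i,j,a,a'$,

$$\|\nu(x_j\in\cdot\mid x_i=a)-\nu(x_j\in\cdot\mid x_i=a')\|_{TV}\le W_{ij}.$$

*Proof.* Use induction on the number of vertices, for all univariate terms at once. The case $i=j$ is trivial. Otherwise, let $u_1,\dots,u_D$ be the neighbors of $i$, and let $W'$ be the walk matrix of the graph without $i$.

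On that graph, define $\nu^{(l)}$ by adding the univariate term $\theta^{iu}(a,\cdot)$ at each of $u=u_1,\dots,u_l$, and $\theta^{iu}(a',\cdot)$ at each other neighbor $u$. Then $\nu^{(0)}$ and $\nu^{(D)}$ are the two conditional distributions.

The models $\nu^{(l-1)}$ and $\nu^{(l)}$ differ by a term at $u_l$ with oscillation at most $\delta_{iu_l}$. By Lemma 3, their marginals at $u_l$ are within $R_{iu_l}$. Their conditional distributions given $x_{u_l}$ coincide. Coupling $x_{u_l}$ optimally and applying the inductive hypothesis shows that their marginals at $j$ are within $R_{iu_l}W'_{u_lj}$. The sum of these bounds over $l$ is $W_{ij}$. $\square$

*Proof of Part 1.* Let $\mathcal K$ map a mean-zero function of $x_j$ to its conditional mean given $x_i$. Its adjoint is the conditional mean in the other direction. By Lemma 19, $\operatorname{osc}(\mathcal K^*\mathcal Kf)\le W_{ij}^2\operatorname{osc}f$. Applying this to eigenfunctions gives $\|\mathcal K\|\le W_{ij}$ in $L^2$. With $\sigma_i^2=\mathrm{Var}f_i$,

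$$\mathrm{Var}\sum_if_i\le\sum_{i,j}W_{ij}\sigma_i\sigma_j\le\kappa\sum_i\sigma_i^2.\qquad\square$$

*Proof of Part 2.* By continuity, assume $q$ is positive. For $s\in[0,1]$, put $m_i^s=\nu_i+se_i$, where $e_i=q_i-\nu_i$. Define

$$\Phi(s)=\sup_f\Big[\sum_i\langle f_i,m_i^s\rangle-\ln\mathbb E_\nu e^{\sum_if_i}\Big],\qquad\Psi(s)=\sum_i\mathrm{KL}(m_i^s\|\nu_i).$$

Both functions and their first derivatives vanish at zero. The supremum is attained by a tilt $\nu^{[s]}$ of $\nu$ whose marginals are $m_i^s$. Modulo constant functions, the Hessian of this Legendre transform is the inverse of the covariance under $\nu^{[s]}$ [26]. Hence

$$\Phi''(s)=\sup_f\Big[2\sum_i\langle f_i,e_i\rangle-\mathrm{Var}_{\nu^{[s]}}\sum_if_i\Big],\qquad\Psi''(s)=\sum_{i,a}\frac{e_i(a)^2}{m_i^s(a)}.$$

Choose $f_i=e_i/(\kappa m_i^s)$ and apply Part 1 to $\nu^{[s]}$. This gives $\Phi''\ge\Psi''/\kappa$, so $\Psi(1)\le\kappa\Phi(1)$. Finally, $\Phi(1)\le\mathrm{KL}(q\|\nu)$ by the variational formula for the KL-divergence. $\square$

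*Proof of Part 3.* If $k\le\kappa$, enumerate. Otherwise, repeatedly choose $\kappa$ coordinates uniformly and resample them from their conditional distribution, by enumerating at most $n^\kappa$ values.

Let $q$ be the current law. Put $D_t=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid X_{A_t})\|\nu(\cdot\mid X_{A_t})\big)$, where $X\sim q$ and $\pi$ is uniform. The chain rule and Part 2, applied to the conditioned model, give $D_t-D_{t+1}\le\frac{\kappa}{k-t}D_t$. Therefore

$$D_{k-\kappa}\ge D_0\prod_{j=\kappa+1}^k\Big(1-\frac\kappa j\Big)=D_0\Big/\binom k\kappa.$$

By convexity and the chain rule, the divergence from $\nu$ after one step is at most $D_0-D_{k-\kappa}\le(1-k^{-\kappa})D_0$. Starting from $\omega$, the initial divergence is at most $\operatorname{osc}U\le kB$. Pinsker's inequality completes the proof. $\square$

### A.2 Proof of Theorem 11

*The moment bound.* Fix a distribution $q$, and put $D=\mathrm{KL}(q\|P)$. Let $X\sim q$ be independent of the uniform order $\pi$, and compute $z_t$ and $p^t$ from $X_{A_t}$. Define

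$$K_t=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid X_{A_t})\,\|\,p^t\big).$$

Given $X$ and $t\ge1$, the vector $z_t$ averages $t$ draws without replacement from the vectors $kv_i(X_i)$. These have mean $S(X)$ and squared norm at most $k\beta$. So $\mathbb E|S-z_t|^2\le k\beta/t$. For $t=0$ we have $|S-z_0|^2\le k\beta$.

The expected conditional divergence of $q$ from $P$ is at most $D$. Lemma 10 therefore gives

$$K_t\le D+\frac{k\beta}{\max(t,1)}+\frac{\kappa\beta}2.\tag{8}$$

Given $A_t$ and $X_{A_t}$, the index $\pi_{t+1}$ is uniform over the $k-t$ remaining coordinates, and $k-t\ge k/2$ for $t<T$. The chain rule and Theorem 9(2), applied to $p^t$, give

$$\mathbb E_\pi\mathrm{KL}(q\|Q_\pi)\le K_T+\frac{2\kappa}k\sum_{t<T}K_t.$$

Now use (8) and $k/(4\kappa)\le T\le k/(2\kappa)$. The first term is at most $D+\frac92\kappa\beta$. The second is at most $D+\frac12\kappa\beta+2\kappa\beta(2+\ln k)$. The left side equals $D+\mathbb E_q\ln(P/\tilde Q)$. Hence

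$$\mathbb E_q\ln(P/\tilde Q)-\mathrm{KL}(q\|P)\le\kappa\beta(9+2\ln k).$$

Taking $q\propto P^2/\tilde Q$ makes the left side equal to $\ln\sum_xP(x)^2/\tilde Q(x)$. This proves (5).

*An ideal sampler.* Each tilt in Algorithm 1 has the form $h=z+\nabla G(z)-u$, so $|h|\le3\sqrt{k\beta}$ and $\operatorname{osc}\langle h,v_i\rangle\le6\beta$. Expanding $p^T$ by the chain rule writes $Q_\pi(x)$ as a product of $k$ one-coordinate conditional probabilities. The one for coordinate $i$ is an average of full conditionals, so it is within a factor $e^{\pm B}$ of $\omega_i(x_i)$. Thus, for fixed $x$, $\ln Q_\pi(x)$ ranges over an interval of length at most $2kB$.

Draw $M=\lceil k^2B^2\rceil$ independent uniform orders, and let $\hat Q$ be the average of their proposals. The AM–GM inequality and Hoeffding's lemma give $\mathbb E[1/\hat Q(x)]\le e^{1/2}/\tilde Q(x)$. By (5), for an independent $X\sim P$,

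$$\mathbb E\big[P(X)/\hat Q(X)\big]\le2(e^9k^2)^{\kappa\beta}.$$

Apply Markov's inequality and then Lemma 5, on the space of pairs consisting of a list of $M$ orders and a configuration. This samples $P$ with error $\zeta/2$ from $N=O\big((e^9k^2)^{\kappa\beta}/\zeta^3\big)$ proposals.

*Implementation.* Apart from evaluations of $e^H\omega$, the ideal sampler needs only $O(NMk)$ one-coordinate conditional distributions of tilted pairwise models. Each can be computed to within a factor $e^{\pm\xi}$, with probability $1-\xi$, in time $(kn)^{O(\kappa)}\mathrm{poly}(d,B,1/\xi)$. This takes two steps.

First we find the tilt. The objective (4) is 1-strongly convex. On the ball of radius $3\sqrt{k\beta}$, a sample $x$ from the current tilt gives the gradient estimate $S(x)+h-z-\nabla G(z)$, whose norm is at most $6\sqrt{k\beta}$. Theorem 9(3), Lemma 7 and Markov's inequality therefore locate the minimizer with any inverse-polynomial error and failure probability. An error $\xi'$ in $h$ changes conditional probabilities by a factor of at most $e^{2\xi'\sqrt{k\beta}}$.

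Second, each required probability is a ratio of partition functions of conditioned pairwise models. Lemma 6, with $V=U$, and Theorem 9(3) estimate their logarithms.

Using these approximations changes the law of each draw by $O(\xi)$ and each weight by a factor $e^{O(k\xi)}$. Including failures, the output law changes by $O(NMk\xi)$. Choosing $\xi$ to be a small multiple of $\zeta/(NMk)$ gives the stated running time. $\square$

### A.3 Proof of Theorem 12

Let $\mathcal F_t$ be generated by $\pi_1,\dots,\pi_t$ and $X_{A_t}$, with $\mathcal F_t=\mathcal F_k$ for $t>k$. For $t<k$ and $i=\pi_{t+1}$, set

$$w_t=P(X_i\mid X_{A_t})/\hat p_t(X_i),\qquad Y_t=\mathbb E[w_t\mid\mathcal F_t].$$

Then $P(X)/Q_\pi(X)=\prod_tw_t$, and $\prod_t(w_t/Y_t)$ has mean one. So, with probability at least $1-\zeta$,

$$P(X)/Q_\pi(X)\le\zeta^{-1}\prod_tY_t.\tag{9}$$

Let $p$ be the conditional law of $X_i$ given all other coordinates, and let $e(a)=\hat z_t(a)-\sum_{j\ne i}\theta^{ij}(a,X_j)$. Then $\hat p_t\propto p\exp(e)$. Jensen's inequality gives $Y_t\le\mathbb E[\chi_t\mid\mathcal F_t]$, where

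$$\chi_t=\sum_a\frac{p(a)^2}{\hat p_t(a)}=\sum_{a,a'}p(a)p(a')\cosh\big(e(a)-e(a')\big).$$

In particular, $Y_0,Y_1\le e^{2\gamma}$.

Now let $2s\le t<4s$. Condition on $X$, on $\pi_1,\dots,\pi_s$ and on $i$. This fixes $p$, and $A_{2s}\setminus A_s$ is a uniform $s$-subset of the other $k-s-1$ coordinates. For fixed $a,a'$, the variable $\xi=e(a)-e(a')$ is then a centered average of $s$ draws without replacement from numbers in $[-2\gamma,2\gamma]$. By [15], for all real $u$,

$$\mathbb Ee^{u\xi}\le e^{2u^2\gamma^2/s}.\tag{10}$$

Put $c=s/(8\gamma^2)$. We claim that $\mathbb E[Y_t^c\mid\mathcal F_s]\le\sqrt2$.

- If $c<1$, concavity and (10) with $u=\pm1$ bound it by $e^{2c\gamma^2/s}=e^{1/4}$.
- If $c\ge1$, convexity bounds it by an average of terms $\mathbb E\cosh^c\xi\le\mathbb Ee^{c\xi^2/2}$. Averaging (10) over $u\sim N(0,c)$ bounds each term by $(1-4c\gamma^2/s)^{-1/2}=\sqrt2$.

Let $\Pi_s=\prod_{2s\le t<4s}Y_t$, with $Y_t=1$ for $t\ge k$, and let $\lambda=1/(16\gamma^2)$. Since $c=2s\lambda$, the AM–GM inequality gives $\mathbb E[\Pi_s^\lambda\mid\mathcal F_s]\le\sqrt2$.

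Each $\Pi_s$ is $\mathcal F_{4s}$-measurable. These bounds therefore multiply along $s=1,4,16,\dots$, and separately along $s=2,8,32,\dots$. At most $\log_2k$ values of $s$ occur, so Cauchy–Schwarz gives $\mathbb E\prod_s\Pi_s^{\lambda/2}\le k$. By Markov's inequality, $\prod_s\Pi_s\le(k/\zeta)^{32\gamma^2}$ with probability at least $1-\zeta$. Together with (9), this proves the first claim.

For the second, apply Lemma 5 to pairs $(\pi,x)$, with $\zeta$ reduced by a constant factor. A proposal and its unnormalized weight take $O(k^2n)$ operations. $\square$

### A.4 Proof of Corollary 15

Take $L$ copies of each $\alpha_j$, indexed by pairs $(l,j)$, so that $k=mL$. Let $V_L=\mathrm{OT}_\eta/k$ for the cost (7). For $X\sim P^*$, define

$$Y_l=\frac1m\sum_jX_{lj},\qquad Z_1=0,\qquad Z_l=\frac1{l-1}\sum_{s<l}Y_s.$$

Let $\rho_L$ be the law of $Z_\ell$, where $\ell$ is uniform on $\{1,\dots,L\}$ and independent of $X$.

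**Lemma 20.** $V_L\le J^*\le J(\rho_L)\le V_L+2r^2(1+\ln L)/L$.

*Proof.* Given $\rho$ and couplings of it with the $\alpha_j$, draw $Z\sim\rho$ and then draw all $X_{lj}$ independently given $Z$. The resulting coupling has cost at most $\frac12\sum_{l,j}\mathbb E|X_{lj}-Z|^2$. By convexity, its divergence from $\mu$ is at most $\sum_{l,j}I(Z;X_{lj})$. This proves the first inequality. The second is immediate.

For the third, let $X\sim P^*$. The running-variance identity $\sum_l|Y_l-\bar X|^2=\sum_l\frac{l-1}l|Y_l-Z_l|^2$ gives

$$\sum_{l,j}|X_{lj}-Z_l|^2-\sum_{l,j}|X_{lj}-\bar X|^2=m\sum_l\frac{|Y_l-Z_l|^2}l\le4mr^2(1+\ln L).$$

The chain rule and data processing give $\mathrm{KL}(P^*\|\mu)\ge\sum_{l,j}I(Z_l;X_{lj})$. Since $X_{\ell j}$ is independent of $\ell$, we also have $I(Z_\ell;X_{\ell j})\le\frac1L\sum_lI(Z_l;X_{lj})$. Using the couplings $(Z_\ell,X_{\ell j})$ in the definition of $J(\rho_L)$ finishes the proof. $\square$

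Let $\hat\rho$ be the empirical distribution of $N$ independent draws from $\rho_L$. Let $\psi_j(\cdot\mid z)$ be the conditional law of $X$ in an optimal coupling of $\rho_L$ with $\alpha_j$. Applying $\psi_j$ to $\hat\rho$ gives a second marginal $\hat\alpha_j$ with $\mathbb E\|\hat\alpha_j-\alpha_j\|_{TV}\le\frac12\sqrt{n/N}$. The mutual information of this coupling is at most $\mathbb E_{z\sim\hat\rho}\mathrm{KL}(\psi_j(\cdot\mid z)\|\alpha_j)$.

Correct $\hat\alpha_j$ to $\alpha_j$ by a maximal coupling. This does not increase the mutual information, and it adds at most $2r^2\|\hat\alpha_j-\alpha_j\|_{TV}$ to the cost. So $\mathbb EJ(\hat\rho)\le J(\rho_L)+r^2\sqrt{n/N}$, and Lemma 20 gives

$$\mathbb E\,[J(\hat\rho)-J^*]\le r^2\big(4/\sqrt L+\sqrt{n/N}\big).$$

Take $L=\lceil2500/\epsilon^2\rceil$ and $N=nL$, so that the right side is at most $\epsilon r^2/10$. Obtain the draws from $N$ independent runs of Theorem 13(b) with accuracy $1/(10N)$. They can all be coupled with exact draws except with probability $1/10$. Markov's inequality adds failure probability $1/10$.

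The first run also estimates $V_L$, and hence $J^*$, to within $\epsilon r^2$, except with probability $1/10$. The running time follows from $k=mL$. $\square$

### A.5 Proof of Theorem 18

Under the hypothesis, Max-Cut on graphs with $M$ edges has no randomized algorithm with time $2^{o(M)}$. This follows from the sparsification lemma [16] and the linear-size reductions of [23].

Take a graph with $M\ge4$ edges, $p\le2M$ vertices, no isolated vertex, and maximum cut $c^*$. Orient the edges arbitrarily. Let $u_i\in\mathbb R^M$ be the signed incidence vector of vertex $i$, and let $d_i$ be its degree.

For each $i$, take $d_i$ copies of the uniform distribution on $\{\pm u_i/d_i\}$. This gives $m=2M$ distributions in the unit ball. Set $\tau=\lceil\ln M\rceil$ and $\eta=1/(4\tau M)$, so that $\beta=O(M\ln M)$. Replicate the family $L\ge M$ times, as in Appendix A.4, so that $k=2ML$.

Let $s_i$ be the average sign of the $Ld_i$ coordinates belonging to vertex $i$. Then

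$$H=\frac1{2k\eta}\Big|L\sum_is_iu_i\Big|^2=\tau L\sum_{\{i,j\}}(s_i-s_j)^2,$$

where the last sum is over edges. By sign symmetry, zero potentials are optimal. With $Z=\sum_xe^{H(x)}$, equations (6) and (7) give

$$V_L=\frac p{4M}+\eta\ln2-\frac\eta k\ln Z.$$

Rounding the $s_i$ independently to signs with means $s_i$ shows that

$$\sum_{\{i,j\}}(s_i-s_j)^2\le4c^*-\sum_id_i(1-s_i^2).$$

If $t_i$ coordinates of vertex $i$ carry its minority sign, then $Ld_i(1-s_i^2)\ge2t_i$. Summing over the majority signs and the minority sets gives the upper bound in

$$e^{4\tau Lc^*}\le Z\le e^{4\tau Lc^*}\,2^p(1+e^{-2\tau})^k,$$

and a maximum cut gives the lower bound. Therefore

$$0\le\frac\eta k\ln Z-\frac{c^*}{2M^2}\le\frac1{4\tau M}\Big(\frac{\ln2}L+\frac1{M^2}\Big)\le\frac1{8M^2}.$$

An estimate of $V_L$ to within $1/(8M^2)$ thus determines the integer $c^*$. With $L=M$, all size parameters are polynomial in $M$, and $2^{o(\beta/\ln\beta)}=2^{o(M)}$. This proves the first claim.

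The same bounds hold for every $L\ge M$, and $V_L\to J^*$ by Lemma 20. An estimate of $J^*$ to within $1/(8M^2)$ therefore also determines $c^*$, which proves the second claim. $\square$
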